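# On Asynchronous Nested Multisplitting Methods for Singular M-Matrices: An Exact Graph Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorems of Bai, Wang and Evans for monotone matrices and H-matrices are extended to consistent systems that also contain closed irreducible blocks which are singular M-matrices, or whose comparison matrices are. When such blocks occur, we assume that each processor reads after its own previous write, and that the outer remainders $N_i$ have nonzero diagonal entries on these blocks. Under a condition on the signed graphs of the blocks, the method converges with no bound on the delays, the gaps between updates or the inner iteration counts. The condition holds for every symmetric sign pattern and every overlap. For disjoint irreducible subdomains it is also necessary.

*Key words:* Singular linear systems, Asynchronous iteration, Matrix multisplitting, Two-stage method, Unbounded delays.

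## 1. Introduction

Consider a consistent, possibly singular, linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\operatorname{range}(A).\tag{1.1}$$

The multisplitting methods of O'Leary and White [2] have been given asynchronous forms [3] and combined with inner iterations [4, 5]. Bai, Wang and Evans [1] proved that their asynchronous nested method converges for all inner iteration counts and unbounded delays in two cases: for a monotone matrix with regular outer and weak regular inner splittings [1, Theorem 4.1], and for an H-matrix with H-compatible splittings [1, Theorem 4.3]. These theorems rest on a strict contraction in a weighted maximum norm, as does the classical theory [6, 7]. No such contraction exists when $A$ is singular.

The closest work on the singular case is that of Lubachevsky and Mitra [8], Tseng, Bertsekas and Tsitsiklis [9], Pott [10] and, for multisplittings, Su and Bhaya [11]. To our knowledge, the available theorems for singular M-matrices restrict the delays or the gaps between updates, and examples show that these restrictions cannot simply be deleted [12, Chapter 7]. In consensus theory, unbounded gaps are allowed if they grow at most logarithmically [13], or if delays are bounded and each communication is reciprocated within bounded time [14]. Neither condition need hold when processor speeds are arbitrary, even for symmetric $A$.

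We determine when no bound is needed. The obstruction is a *rotation* of the graph of a singular block. For an M-matrix, this is a nonconstant placement of the vertices on a circle in which every arc advances by less than a half turn.

Theorems 4.1 and 4.2 prove convergence, at a uniform geometric rate per epoch, when there is no rotation compatible with the weights. Without singular blocks they reduce to the two theorems of [1]. With singular blocks they require condition (d) below and nonzero diagonal entries of the $N_i$ on those blocks; neither requirement can be deleted. Theorem 4.3 gives the converse for disjoint irreducible subdomains, and Corollary 4.4 gives the resulting characterization among all M-matrices. If a compatible rotation exists, convergence still holds when the $\nu$-th epoch has length $o(\log\nu)$, and it can fail for length $O(\log\nu)$.

Our rate constants come from compactness and are not explicit. Some results for bounded delays, such as [8], ask less of the diagonal and allow componentwise delays, so they are not contained in ours.

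We use the model of [1]. A *multisplitting* $(M_i,N_i,E_i)$, $i=1,\dots,\alpha$, consists of splittings $A=M_i-N_i$ with $M_i$ nonsingular, and diagonal weights $E_i\ge0$ with $\sum_iE_i=I$. At step $p=0,1,\dots$, a nonempty set $J(p)$ of processors is active, and each $i\in J(p)$ writes a result computed from the iterate numbered $s_i(p)\ge 0$. Every schedule satisfies:

- (a) each processor is active infinitely often;
- (b) $s_i(p)\le p$;
- (c) $s_i(p)\to\infty$.

When singular blocks are present we add:

- (d) if $p'<p$ and $i\in J(p')\cap J(p)$, then $s_i(p)>p'$.

Condition (d) holds if each processor repeatedly reads the iterate, computes and writes. It places no bound on $p-s_i(p)$ or on relative speeds.

## 2. Asynchronous Nested Matrix Multisplitting Methods

A *two-level multisplitting* has, in addition, inner splittings $M_i=F_i-G_i$ with $F_i$ nonsingular. The following methods are those of [1].

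**METHOD I.** For $i\in J(p)$, start from $x^{s_i(p)}$ and apply $m_{i,p}\ge1$ times the map

$$x\mapsto F_i^{-1}\big(G_ix+N_ix^{s_i(p)}+b\big).$$

Call the result $x^{i,p}$, and set

$$x^{p+1}=\sum_{i\in J(p)}E_ix^{i,p}+\sum_{i\notin J(p)}E_ix^p.$$

**METHOD II.** Write $M_i=D_i-L_i-U_i$, where $D_i=\operatorname{diag}(M_i)$ is nonsingular and $L_i$ is strictly lower triangular. Use Method I with the AOR splittings

$$F_i=\omega^{-1}(D_i-rL_i),\qquad G_i=\omega^{-1}\big[(1-\omega)D_i+(\omega-r)L_i+\omega U_i\big].$$

Put $H_i=F_i^{-1}G_i$ and

$$R_{i,m}=\sum_{j=0}^{m-1}H_i^jF_i^{-1},\qquad T_{i,m}=H_i^m+R_{i,m}N_i=I-R_{i,m}A.\tag{2.1}$$

For any solution $x^*$ of (1.1), the errors $\varepsilon^p=x^p-x^*$ satisfy

$$\varepsilon^{p+1}=\sum_{i\in J(p)}E_iT_{i,m_{i,p}}\varepsilon^{s_i(p)}+\sum_{i\notin J(p)}E_i\varepsilon^p.\tag{2.2}$$

We measure progress in *epochs* $[t_\nu,t_{\nu+1})$. Let $t_0=0$, and let $t_{\nu+1}$ be the least integer such that:

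- every $i$ is active at some $p<t_{\nu+1}$ with $s_i(p)\ge t_\nu$;
- $s_i(p)\ge t_\nu$ whenever $p\ge t_{\nu+1}$ and $i\in J(p)$.

These integers exist by (a)–(c).

## 3. Concepts and Lemmas

Unmarked norms are maximum norms, and $\mathbf 1=(1,\dots,1)^T$. A matrix is *monotone* if it has a nonnegative inverse. A splitting $X=Y-Z$ with $Y^{-1}\ge0$ is *regular* if $Z\ge0$, and *weak regular* if $Y^{-1}Z\ge0$. A splitting is *H-compatible* if $\langle X\rangle=\langle Y\rangle-|Z|$, where $\langle\cdot\rangle$ denotes the comparison matrix. An *M-matrix* has the form $\zeta I-P$ with $P\ge0$ and $\zeta\ge\rho(P)$, and may be singular. Matrices of order one count as irreducible.

We use the following standard facts [15].

- A weak regular splitting of a monotone matrix is convergent.
- A Z-matrix that entrywise dominates a nonsingular M-matrix is a nonsingular M-matrix.
- The left and right null spaces of an irreducible singular M-matrix are each spanned by a positive vector. Its diagonal is positive if its order exceeds one.
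- A proper principal submatrix of an irreducible stochastic matrix has spectral radius less than one.

Throughout this section, $\Gamma$ is a strongly connected digraph without loops on a set $V\subseteq\{1,\dots,n\}$, with a sign $\sigma_{kl}=\pm1$ on each arc $k\to l$. It is *balanced* if $\sigma_{kl}=c_kc_l$ on all arcs for some $c\in\{\pm1\}^V$. If all closed walks are positive, the signs of walks from a fixed vertex define such a $c$. Hence, in an unbalanced graph, any vertex can be reached from any other by walks of both signs. A shortest walk of a given sign has length less than $2|V|$.

The *owners* of $k$ are the processors $i$ with $(E_i)_{kk}>0$.

**Definition.** A *rotation* of $\Gamma$ is a family $(z_k)_{k\in V}$ of complex numbers of modulus one such that

$$\sigma_{kl}z_l/z_k=e^{\mathrm i\gamma_{kl}},\qquad 0\le\gamma_{kl}<\pi,$$

on every arc, and the *advances* $\gamma_{kl}$ are not all zero. It is *compatible* if the advances vanish on every directed cycle whose vertices all have the same set of owners.

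For positive signs, this notion is related to making a digraph acyclic by reversing the arcs of a cut [16].

**Lemma 1.** *There is no compatible rotation in either of the following cases.*

*(i) Every arc has a reverse arc of the same sign.*

*(ii) All signs are positive, and $V$ is partitioned into strongly connected cells, each consisting of vertices with the same owners. Whenever an arc leads from one cell to another, some arc leads from the second cell to the first.*

*Proof.* If a number of modulus one and its inverse both have argument in $[0,\pi)$, the number is 1. This proves (i). In (ii), a compatible rotation is constant on each cell, and the same observation applies to adjacent cells. ∎

Let $0<\delta\le1$. Call a matrix $T$ indexed by $V$ *$\delta$-adapted* to $\Gamma$ if

$$1-(Ty)_k\ge\delta\Big[(1-y_k)+\sum_{l:\,k\to l}(1-\sigma_{kl}y_l)\Big]\qquad(k\in V,\ \|y\|\le1).\tag{3.1}$$

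This implies $\|T\|\le1$. In Lemmas 2 and 4, the schedule satisfies (a)–(d), the weights are restricted to $V$, and

$$y^{p+1}=\sum_{i\in J(p)}E_iT^{i,p}y^{s_i(p)}+\sum_{i\notin J(p)}E_iy^p\tag{3.2}$$

with $\delta$-adapted matrices $T^{i,p}$. Let $\eta$ be $\delta$ times the least positive weight.

For $p\ge t_1$, the number of the newest iterate used so far in updating component $k$ is

$$q_k(p)=\max\{s_i(p'):\ p'<p,\ i\in J(p'),\ i\text{ owns }k\}.$$

The function $q_k$ is nondecreasing and depends on $k$ only through its owners. Moreover, $q_k(p)<p$, and $q_k(p)\ge t_\nu$ for $p\ge t_{\nu+1}$.

**Lemma 2.** *Suppose $\|y^t\|\le1$ for $t\ge t_\nu$. For $\chi=\pm1$ put $w_k^\chi(t)=1-\chi y_k^t$.*

*(i) If $p\ge t_{\nu+1}$, then $w_k^\chi(p+1)\ge\eta\,w_k^\chi(p)$.*

*(ii) If $p\ge t_{\nu+2}$ and $q=q_k(p)$, then*

$$w_k^\chi(p)\ge\eta^\alpha w_k^\chi(t)\quad(q\le t\le p),\qquad w_k^\chi(p)\ge\eta^\alpha w_l^{\chi\sigma_{kl}}(q)\quad(k\to l).$$

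*(iii) If all $T^{i,p}$ are stochastic, then $\min_kw_k^\chi(p)\ge\eta^\alpha\min_kw_k^\chi(t)$ for $p\ge t\ge t_{\nu+1}$.*

*Proof.* For $p\ge t_{\nu+1}$, apply (3.1) to $\chi y^{s_i(p)}$. This gives

$$w_k^\chi(p+1)\ge\sum_{i\notin J(p)}(E_i)_{kk}w_k^\chi(p)+\delta\sum_{i\in J(p)}(E_i)_{kk}\Big[w_k^\chi(s_i(p))+\sum_{l:\,k\to l}w_l^{\chi\sigma_{kl}}(s_i(p))\Big],\tag{3.3}$$

in which all terms are nonnegative.

(i) If some owner of $k$ is inactive, use the first sum. Otherwise, let $p'<p$ be the last earlier step at which an owner of $k$ was active, and let $i$ be such an owner. By (d), $p'<s_i(p)\le p$. Thus $y_k^{s_i(p)}=y_k^p$, and the second sum gives the claim.

(ii) No owner of $k$ is active twice in $[q,p)$, since its second read would be later than $q$. So at most $\alpha$ steps in this interval change component $k$, and (i) gives the first inequality. For the second, write $q=s_i(p')$ as in the definition of $q_k$. Then (3.3) gives $w_k^\chi(p'+1)\ge\eta\,w_l^{\chi\sigma_{kl}}(q)$, and at most $\alpha-1$ changes remain before time $p$.

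(iii) Consider the minimum of $w_k^\chi(t')$ over $k\in V$ and $t\le t'\le p$. It does not decrease at a step whose reads are all at least $t$. By (i), it loses at most a factor $\eta$ at any other step. By (d), there are at most $\alpha$ such other steps. ∎

The next lemma is the main step. We will apply it with time reversed, to follow extreme values backwards along walks. This viewpoint resembles the collision of adversarially scheduled random walks in [17].

**Lemma 3.** *Let $\Omega$ be a linearly ordered set with least element $o$. Let $\varphi_k:\Omega\to\Omega$, $k\in V$, be nondecreasing maps with $\varphi_k(t)>t$, and suppose that every element of $\Omega$ is the image of $o$ under a finite composition of them.*

*Suppose that at each time $t\in\Omega$ each vertex has colour $+1$, colour $-1$ or no colour, subject to the following rule. If $k$ has colour $\chi$ at $t$, then it has colour $\chi$ throughout $[t,\varphi_k(t)]$, and every $l$ with $k\to l$ has colour $\chi\sigma_{kl}$ at $\varphi_k(t)$.*

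*Assume either that (I) all signs are positive and both colours occur at $o$, or that (II) $\Gamma$ is unbalanced and some colour occurs at $o$. Then $\Gamma$ has a rotation whose advances vanish on every directed cycle whose vertices have the same map $\varphi_k$.*

*Proof.* **Part I. Walks.** A walk $k_0,k_1,\dots$ from a vertex coloured at $o$ defines times $\tau_0=o$ and $\tau_{j+1}=\varphi_{k_j}(\tau_j)$. The vertex $k_j$ has constant colour on $[\tau_j,\tau_{j+1}]$.

Let $t=\varphi_{l_r}\circ\dots\circ\varphi_{l_1}(o)$. By monotonicity, a walk passing through $l_1,\dots,l_r$ in this order reaches a time at least $t$. It can be continued to any vertex, and in case (II) with either sign. Consequently:

1. each vertex takes both colours arbitrarily late;
2. each $[o,t]$ is covered by finitely many intervals, on each of which some vertex has constant colour;
3. in case (I), both colours occur at every time.

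**Part II. Phases.** Suppose that $k$ has alternating colours at $\tau_1<\dots<\tau_r$, and let $k\to l$. Then $\tau_j<\varphi_k(\tau_j)<\tau_{j+1}$ for $j<r$, so $l$ has alternating colours at $r-1$ times in $[\tau_1,\tau_r]$. Repeat this along a path. It follows that, on an interval where some vertex has constant colour, no vertex has an alternating sequence of length $|V|+1$. By property 2, alternating sequences in $[o,t]$ have bounded length.

Divide the times at which $k$ is coloured into *phases*, meaning maximal sets of one colour that are not interrupted by the other colour. Only finitely many phases meet $[o,t]$, and by property 1 there are infinitely many in all. Number them consecutively as $P_k(j)$, starting at 0 or 1 so that $P_k(j)$ has colour $(-1)^j$. Each phase is bounded above and is mapped into itself by $\varphi_k$.

Let $j_k(t)$ be the least $j$ for which $P_k(j)$ has an element at least $t$, and put

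$$\Omega_k(j)=\{t:\ j_k(t)\le j\}.$$

The function $j_k$ is nondecreasing and unbounded. If $k$ is coloured at $t$, its colour is $(-1)^{j_k(t)}$. The sets $\Omega_k(j)$ are initial segments of $\Omega$, so any two of them are comparable by inclusion.

**Part III. The phase shifts stabilize.** Fix an arc $k\to l$. Let $g(j)=j+d_{kl}(j)$ be the largest index of a phase of $l$ meeting $\varphi_k(P_k(j))$. The colour rule gives $(-1)^{d_{kl}(j)}=\sigma_{kl}$. Monotonicity gives $g(j+1)\ge g(j)$, and parity makes this strict. Thus $d_{kl}$ is nondecreasing. Also,

$$\Omega_l(g(j)-1)\subsetneq\Omega_k(j)\subseteq\Omega_l(g(j)).\tag{3.4}$$

The first inclusion holds because $P_k(j)$ meets $P_l(g(j))$. The second holds because each $\tau\in P_k(j)$ precedes $\varphi_k(\tau)$, which lies in a phase of $l$ of index at most $g(j)$.

For late $t$, apply (3.4) with $j_k(t)$ and with $j_k(t)-1$. We obtain

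$$d_{kl}(j_k(t)-1)-1\le j_l(t)-j_k(t)\le d_{kl}(j_k(t)).\tag{3.5}$$

Summing the left inequality around a directed cycle bounds $\sum d_{kl}(j_k(t)-1)$ by the length of the cycle. Every arc lies on a cycle. Hence each nondecreasing integer sequence $d_{kl}(j)$ is bounded, and is eventually equal to a constant $d_{kl}$.

Fix $t$ so late that all shifts in (3.5) have their final values. Put $c_k=(-1)^{j_k(t)}$ and $\Omega_k=\Omega_k(j_k(t))$. Since $j_l(t)-j_k(t)\in\{d_{kl},d_{kl}-1\}$, (3.4) shows that each arc is of one of two kinds:

$$c_l=\sigma_{kl}c_k\ \text{ and }\ \Omega_k\subseteq\Omega_l,\qquad\text{or}\qquad c_l=-\sigma_{kl}c_k\ \text{ and }\ \Omega_l\subsetneq\Omega_k.$$

**Part IV. The rotation.** Choose $\psi_k\in[0,\pi)$ with $\psi_k\le\psi_l$ exactly when $\Omega_k\subseteq\Omega_l$, and put $z_k=c_ke^{\mathrm i\psi_k}$. An arc of the first kind has advance $\psi_l-\psi_k\in[0,\pi)$. An arc of the second kind has advance $\pi-(\psi_k-\psi_l)\in(0,\pi)$.

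Some arc is of the second kind. Otherwise $c$ would balance $\Gamma$, which is impossible in case (II). In case (I), $c$ would be constant, contrary to property 3.

Finally, take a cycle of length $r$ whose vertices share a map $\varphi$, and suppose that its arc $k\to l$ is of the second kind. Choose $\tau\ge t$ in $P_l(j_l(t))$. All iterates $\varphi^j(\tau)$ lie in this phase, and hence in $\Omega_l\subset\Omega_k$.

Following the cycle from $l$ to $k$ shows that $k$ is coloured at $\tau'=\varphi^{r-1}(\tau)$. Since $t\le\tau'\in\Omega_k$, that colour is $c_k$. So $l$ has colour $\sigma_{kl}c_k=-c_l$ at $\varphi^r(\tau)$, a contradiction. All arcs of the cycle are therefore of the first kind. Their sets $\Omega_k$ coincide, and their advances vanish. ∎

**Lemma 4.** *Consider (3.2). If $\Gamma$ is balanced by $c$, assume also that $T^{i,p}c=c$ for all $i,p$. Suppose that $\Gamma$ has no compatible rotation, or that $t_{\nu+1}-t_\nu=o(\log\nu)$. Then $y^p$ converges. Its limit $y^\infty$ is a multiple of $c$ in the balanced case and is zero otherwise.*

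*If there is no compatible rotation, then $\|y^p-y^\infty\|\le K\lambda^\nu\|y^0\|$ for $p\ge t_\nu$, where $K$ and $\lambda<1$ depend only on $\Gamma$, $\delta$ and the weights.*

*Proof.* By induction, $\|y^p\|\le\|y^0\|$. In the balanced case, replace $y_k$ by $c_ky_k$, and $z_k$ by $c_kz_k$ in the definition of a rotation. All signs become positive. The matrices $T^{i,p}$ become stochastic, because they fix $\mathbf 1$ and have norm at most one.

For $\|y\|\le1$ define

$$\mu(y)=\begin{cases}\max\{1-\max_ky_k,\ 1+\min_ky_k\}&\text{in the balanced case},\\ 1-\|y\|&\text{otherwise}.\end{cases}$$

In Parts I and II we suppose that $\|y^t\|\le1$ for $t\ge t_\nu$.

**Part I.** *If there is no compatible rotation, there are $L\ge2$ and $\kappa>0$, depending only on $\Gamma$, $\delta$ and the weights, such that $\mu(y^p)\ge\kappa$ for $p\ge t_{\nu+L}$.*

Otherwise, for each $h\ge2$ there is such a recursion, with its own schedule, matrices and $\nu$, and a time $p_h\ge t_{\nu+h}$ at which $\mu<1/h$. For a finite word $a=(l_1,\dots,l_r)$ in $V$, put

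$$p_h(a)=q_{l_r}\circ\dots\circ q_{l_1}(p_h),$$

using the $h$-th schedule. For $h\ge r+2$ this time is defined and is at least $t_{\nu+2}$.

There are countably many words. Pass to a diagonal subsequence along which the iterate at time $p_h(a)$ converges to a vector $Y(a)$ for every $a$, and the relation $<$, $=$ or $>$ between $p_h(a)$ and $p_h(a')$ is eventually constant for every pair $a,a'$.

Identify words with eventually equal times, and order the classes by *decreasing* time. This gives a linearly ordered set $\Omega$ whose least element $o$ is the empty word. Let $\varphi_k$ append the letter $k$. By the properties of $q_k$, these maps are well defined and satisfy the hypotheses of Lemma 3. They coincide for vertices with the same owners.

Give $k$ colour $\chi$ at $a$ when $Y_k(a)=\chi$. The colour rule is the limit of Lemma 2(ii). Since $\mu(Y(o))=0$, case (I) or (II) of Lemma 3 holds. This produces a compatible rotation, a contradiction.

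**Part II.** *For every $\Gamma$, with $L=2|V|+1$, we have $\mu(y^p)\ge\eta^{\alpha L+p-t_\nu}$ for $p\ge t_{\nu+L}$.*

Fix $l$, and choose $\chi'$ with $w_l^{\chi'}(t_{\nu+1})\ge1$. Suppose there is a walk from $k$ to $l$ of sign $\chi\chi'$ and length less than $2|V|$. Apply Lemma 2(ii) along the walk, and then Lemma 2(i) back to time $t_{\nu+1}$. This gives $w_k^\chi(p)\ge\eta^{\alpha L+p-t_\nu}$. In the balanced case such a walk exists for every $k$ with $\chi=\chi'$. In the unbalanced case it exists for every $k$ and both $\chi$.

**Part III.** In the balanced case, let $\Delta_\nu$ be the length of the smallest closed interval containing all $y_k^p$ with $p\ge t_\nu$. Otherwise, let $\Delta_\nu=\sup_{p\ge t_\nu}\|y^p\|$. If $\Delta_\nu>0$, normalize that interval to $[-1,1]$, or that supremum to 1. This preserves (3.2).

Part I or II gives $\mu(y^p)\ge\kappa_\nu$ for $t_{\nu+L}\le p\le t_{\nu+L+1}$, where $\kappa_\nu=\kappa$ or $\kappa_\nu=\eta^{\alpha L+t_{\nu+L+1}-t_\nu}$, respectively. In the balanced case, apply Lemma 2(iii) at time $t_{\nu+L}$. In the unbalanced case, $\|y^p\|\le1-\kappa_\nu$ persists for all later $p$, because later reads are at least $t_{\nu+L}$. In both cases,

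$$\Delta_{\nu+L}\le\big(1-\tfrac12\eta^\alpha\kappa_\nu\big)\Delta_\nu.$$

Constant $\kappa_\nu$ gives the geometric bound. Under the growth hypothesis, $\kappa_\nu=\nu^{-o(1)}$. Then $\sum_j\kappa_{jL}=\infty$, and again $\Delta_\nu\to0$. ∎

## 4. Convergence Analysis of Method I

Suppose that, after a symmetric permutation,

$$A=\begin{pmatrix}A_0&B_1&\cdots&B_\ell\\0&A_1&&0\\ \vdots&&\ddots&\\0&0&&A_\ell\end{pmatrix},\tag{4.1}$$

with index sets $V_0,V_1,\dots,V_\ell$, and that $\langle A_1\rangle,\dots,\langle A_\ell\rangle$ are irreducible singular M-matrices. These blocks are *closed*: their rows vanish outside the block. We allow $\ell=0$ or $V_0=\emptyset$.

For $j\ge1$, the graph $\Gamma_j$ on $V_j$ has an arc $k\to l$ when $k\ne l$ and $a_{kl}\ne0$. Its sign is $\sigma_{kl}=\operatorname{sign}(-a_{kl}/a_{kk})$.

If $\ell\ge1$, we require condition (S) and at least one of (R) and (G):

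- **(S)** The schedule satisfies (d), and $(N_i)_{kk}\ne0$ for all $i$ and all $k\notin V_0$.
- **(R)** None of $\Gamma_1,\dots,\Gamma_\ell$ has a compatible rotation.
- **(G)** $t_{\nu+1}-t_\nu=o(\log\nu)$.

### 4.1 Monotone and singular M-matrix case

**Theorem 4.1.** *Let $A$ have the form (4.1), with $A_0$ monotone and $A_1,\dots,A_\ell$ irreducible singular M-matrices. Let $A=M_i-N_i$ be regular and $M_i=F_i-G_i$ weak regular. If $\ell\ge1$, assume (S), and assume (R) or (G). Then, for every $x^0$ and all inner counts $m_{i,p}$, Method I converges to a solution $x^\infty$ of (1.1).*

*If $\ell=0$ or (R) holds, there are $K$ and $\lambda<1$, depending only on $A$ and the two-level multisplitting, such that for every solution $x^*$*

$$\|x^p-x^\infty\|\le K\lambda^\nu\|x^0-x^*\|\qquad(p\ge t_\nu).\tag{4.2}$$

*Proof.* We omit the processor index where possible. Since $\rho(H)<1$, we have $0\le F^{-1}\le R_m\le M^{-1}$. By (2.1), the matrices $T_m$ are nonnegative and bounded uniformly in $m$.

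**Part I. The splittings inherit the block form.** Fix $C=V_j$ with $j\ge1$. Choose $w\ge0$ with support $C$ and $w^TA=0$. The vector $u^T=w^TM=w^TN$ is nonnegative, and it is positive on $C$ by (S). From $u^TM^{-1}=w^T$ we see that the rows of $M^{-1}$ indexed by $C$ vanish outside $C$.

The same holds for $F^{-1}$ and $HF^{-1}$, which lie between $0$ and $M^{-1}$. This property is preserved by sums, products and inverses. Hence $M,N,F,G,R_m,T_m$ all have the zero blocks of (4.1). Their diagonal blocks satisfy the same identities and sign conditions.

**Part II. The singular blocks.** Restrict all matrices to $C$, and choose $v>0$ with $Av=0$. Then $T_mv=v$.

The diagonal of $F^{-1}$ is positive. Indeed, suppose that its $k$-th row $f^T$ has $f_k=0$. The entries of $f^TA$ other than the $k$-th are nonpositive, because $I-F^{-1}A=T_1\ge0$. The $k$-th entry is nonpositive because $A$ is a Z-matrix. Since $f^TAv=0$, we get $f^TA=0$. The nonzero nonnegative vector $f$ must then be positive, a contradiction.

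Choose $\beta>0$ with $N\ge\beta I$ entrywise, and $\zeta>\max_ka_{kk}$. By (2.1), $T_m\ge\beta R_m$. Therefore

$$(1+\zeta/\beta)T_m\ge T_m+\zeta R_m=I+R_m(\zeta I-A)\ge I+F^{-1}(\zeta I-A).$$

The last matrix is independent of $m$, and is positive on the diagonal and on all arcs of $\Gamma_j$. After the similarity by $\operatorname{diag}(v)$, all $T_{i,m}$ are thus stochastic and $\delta$-adapted, with one $\delta>0$. By Lemma 4, the $V_j$-part of $\varepsilon^p$ converges to some $e_j\in\ker A_j$, geometrically under (R).

**Part III. The block $A_0$.** Put $e_0=-A_0^{-1}\sum_{j\ge1}B_je_j$. The vector $e=(e_0,\dots,e_\ell)$ satisfies $Ae=0$ and $\|e\|=O(\|\varepsilon^0\|)$. Also, $\varepsilon^p-e$ satisfies (2.2). Let $u^p$ be its $V_0$-part.

We use the estimate from the proof of [1, Theorem 4.1]. With $v=A_0^{-1}\mathbf 1>0$, the leading diagonal blocks satisfy

$$(T_{i,m})_{00}\,v=v-(R_{i,m})_{00}\mathbf 1\le v-(F_i^{-1})_{00}\mathbf 1\le\theta v$$

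for a fixed $\theta\in[0,1)$. Use the norm $\|u\|_v=\max_k|u_k|/v_k$.

If $s_i(p)\ge t_\nu$, the vector that processor $i$ contributes to $u^{p+1}$ has norm at most $\theta\|u^{s_i(p)}\|_v+\xi_\nu$. Here $\xi_\nu$ bounds the contribution of the other blocks. By Part II and the boundedness of the $T_{i,m}$, we may take $\xi_\nu\to0$, geometrically under (R), and $\xi_\nu=0$ if $\ell=0$. By induction,

$$\|u^p\|_v\le\max\{\|u^0\|_v,\ \xi_0/(1-\theta)\}.$$

Put $a_\nu=\sup_{p\ge t_\nu}\|u^p\|_v$. At a step $p\ge t_{\nu+1}$, the excess of $|u_k^p|/v_k$ over $\theta a_\nu+\xi_\nu$ is multiplied by at most $1-\sum_{i\in J(p)}(E_i)_{kk}$. Every processor is active in $[t_{\nu+1},t_{\nu+2})$, so the product of these factors over that epoch is at most $\exp(-1)<\frac12$. Hence

$$a_{\nu+2}\le\tfrac12(1+\theta)a_\nu+\xi_\nu.$$

It follows that $x^p\to x^*+e$. The bound (4.2) follows when $\ell=0$ or (R) holds. ∎

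### 4.2 H-matrix case

**Theorem 4.2.** *Let $A$ have the form (4.1), with $\langle A_0\rangle$ a nonsingular M-matrix and $\langle A_1\rangle,\dots,\langle A_\ell\rangle$ irreducible singular M-matrices. Let the outer and inner splittings be H-compatible. If $\ell\ge1$, assume (S), and assume (R) or (G). Then the conclusions of Theorem 4.1 hold.*

Every matrix that is weakly diagonally dominant by rows has this form. Indeed, an irreducible diagonal block of its Frobenius normal form that is not closed has a strictly dominant row, so its comparison matrix is nonsingular.

*Proof.* H-compatibility gives

$$|a_{kl}|=|F_{kl}|+|G_{kl}|+|N_{kl}|\quad(k\ne l),\qquad |F_{kk}|=|a_{kk}|+|G_{kk}|+|N_{kk}|.\tag{4.3}$$

So the splittings have the zero blocks of (4.1). By (S), each diagonal block of $\langle M\rangle=\langle A\rangle+|N|$ dominates a nonsingular M-matrix. Thus $\langle M\rangle$ and $\langle F\rangle\ge\langle M\rangle$ are nonsingular M-matrices, and the splittings

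$$\langle A\rangle=\langle M\rangle-|N|,\qquad\langle M\rangle=\langle F\rangle-|G|$$

are regular. Let $\hat T_m$ be their matrices (2.1).

Write $F=D-Q$ with $D=\operatorname{diag}(F)$, and insert $F^{-1}=\sum_{j\ge0}(D^{-1}Q)^jD^{-1}$ into $T_m=H^m+R_mN$. Each entry $(T_m)_{kl}$ becomes a sum of products of entries of $D^{-1},Q,G,N$. Call these products its *terms*. Their absolute values sum to $(\hat T_m)_{kl}$, and in particular $|T_m|\le\hat T_m$. Hence Part III of the preceding proof applies once Lemma 4 is available on each $C=V_j$, $j\ge1$.

If $|C|=1$, then $A_j=0$ and $T_m=1$ on $C$, so Lemma 4 applies. Otherwise restrict to $C$ and make two normalizations. Change the signs of rows of $A,M,N,F,G$ simultaneously so that $a_{kk}>0$; this leaves $T_m$ unchanged. Then apply a positive diagonal similarity so that $\langle A\rangle\mathbf 1=0$.

Now $\hat T_m$ is stochastic. For $\|y\|\le1$,

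$$1-(T_my)_k=\sum_l\ \sum_{\tau\text{ a term of }(T_m)_{kl}}|\tau|\big(1-\operatorname{sign}(\tau)y_l\big),\tag{4.4}$$

and all summands are nonnegative.

Since $A=F-G-N$, (4.3) expresses equality in the triangle inequality. Therefore $F_{kk}>0$ and $N_{kk}>0$. On an arc, each of $Q_{kl},G_{kl},N_{kl}$ is zero or has sign $\sigma_{kl}$, and at least one is nonzero.

One term of $(T_m)_{kk}$ is $N_{kk}/F_{kk}$. Among the terms of $(T_m)_{kl}$ are

$$\frac{N_{kl}}{F_{kk}},\qquad\frac{Q_{kl}N_{ll}}{F_{kk}F_{ll}},\qquad\text{and}\qquad\frac{G_{kl}}{F_{kk}}\ \ (m=1)\quad\text{or}\quad\frac{G_{kl}N_{ll}}{F_{kk}F_{ll}}\ \ (m\ge2).$$

Keeping only these terms in (4.4) proves (3.1), with $\delta$ independent of $i$ and $m$.

If $c$ balances $\Gamma_j$, then $Ac=0$ on $C$, and so $T_mc=c$. Lemma 4 now gives a limit in $\ker A_j$ in both the balanced and the unbalanced case. ∎

### 4.3 Necessity of the conditions

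We say that the weights define *disjoint irreducible subdomains* if their entries are 0 or 1 and the principal submatrix of $A$ owned by each processor is irreducible. One unknown per processor is an example. Each strongly connected component of the graph of $A$ is then a union of subdomains.

The first construction below generalizes the cyclic three-agent counterexample in [14].

**Theorem 4.3.** *Let the weights define disjoint irreducible subdomains, and take $m_{i,p}=1$ and $s_i(p)=p$.*

*(i) Let $A$ and the splittings be as in Theorem 4.2, with $(N_i)_{kk}\ne0$ for $k\notin V_0$. Let each $F_i$ be block diagonal with respect to the subdomains. If (R) fails, then Method I diverges for some $x^0$ and some schedule satisfying (a)–(d) and $t_{\nu+1}-t_\nu=O(\log\nu)$.*

*(ii) Let $A$ be an M-matrix whose Frobenius normal form has a singular irreducible diagonal block that is not closed. Take $M_i=F_i=\zeta I$ with $\zeta>\max_ka_{kk}$. Then the iterates are unbounded for some $x^0$ and some schedule satisfying (a)–(d).*

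*Proof.* (i) Let $z$ be a compatible rotation on $C=V_j$, and normalize on $C$ as in the preceding proof. Form matrices $T$ and $\hat T$ on $C$ by taking row $k$ from $T_{i,1}$ and $\hat T_{i,1}$, where $i$ owns $k$. Then $|T|\le\hat T$, and $\hat T$ is stochastic and irreducible.

For $\beta\ge0$, let $\tau_k(\beta)$ be the sign of $\operatorname{Im}(e^{\mathrm i\beta'}z_k)$ for $\beta'$ slightly greater than $\beta$. The vector $\tau(\beta)$ changes at angles $0<\beta_1<\beta_2<\cdots$. At $\beta_h$ it changes exactly on

$$S=\{k:\ e^{\mathrm i\beta_h}z_k\text{ is real}\}.$$

Compatibility makes $S$ a union of subdomains. Also $S\ne C$, since otherwise all advances would vanish.

Write $\tau=\tau(\beta_h)$. For $k\in S$ and $k\to l$ we have

$$\tau_k=e^{\mathrm i\beta_h}z_k,\qquad\sigma_{kl}e^{\mathrm i\beta_h}z_l=\tau_ke^{\mathrm i\gamma_{kl}}.$$

Since $0\le\gamma_{kl}<\pi$, this gives $\sigma_{kl}\tau_l=\tau_k$. Hence $(A\tau)_S=0$. As the $F_i$ are block diagonal, $(T\tau)_S=\tau_S$.

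Start with $\varepsilon^0=\tau(0)$ on $C$, so that all errors on $C$ have norm at most one. In stage $h$, activate exactly the owners of $S$ for $r_h$ steps. Then activate once the processors outside $C$, if any; this has no effect on $C$.

If $|\varepsilon-\tau|\le\xi\mathbf 1$ on $C\setminus S$ before the stage, then after it

$$|\varepsilon_S-\tau_S|\le\xi\mathbf 1+2(\hat T_{SS})^{r_h}\mathbf 1.$$

Since $\rho(\hat T_{SS})<1$, some positive $r_h=O(\log(h+1))$ makes the last term at most $\mathbf 1/(4h^2)$. After every stage, the error on $C$ is then within $\sum_h1/(4h^2)<\frac12$ of $\tau(\beta_h)$. Each $\tau_k$ changes sign infinitely often, so the iteration diverges.

Each half turn of $\beta$ contains at most $|C|$ stages and activates all processors. Thus (a)–(d) hold, and $t_{\nu+1}-t_\nu=O(\log\nu)$.

(ii) Let $C$ index the block, and choose $w>0$ with $w^TA_{CC}=0$. Start with $\varepsilon^0=\mathbf 1$. All errors stay positive, since $I-A/\zeta$ is nonnegative with positive diagonal. Activating exactly the owners of $C$ increases $w^T\varepsilon_C$ by

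$$-\zeta^{-1}w^TA_{C,C^c}\,\varepsilon_{C^c}>0.$$

This increment stays the same when the step is repeated. In stage $h$, repeat it until $w^T\varepsilon_C>h$, and then activate all processors once. ∎

**Corollary 4.4.** *Let $A$ be any M-matrix, and let the weights define disjoint irreducible subdomains. The following are equivalent.*

1. *Method I converges to a solution of (1.1) for all regular outer splittings with positive $\operatorname{diag}(N_i)$, all weak regular inner splittings, all inner counts, all schedules satisfying (a)–(d), and all $x^0$.*
2. *Every singular irreducible diagonal block of the Frobenius normal form of $A$ is closed and has no compatible rotation.*

*Statement 1 holds for all weights and all numbers of processors, with or without overlap, if and only if every such block is closed and has no rotation.*

*Proof.* If the singular blocks are closed, the remaining indices form a nonsingular M-matrix $A_0$. Theorem 4.1 then gives sufficiency in both assertions.

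For necessity, apply Theorem 4.3 with $M_i=F_i=\zeta I$ and $\zeta>\max_ka_{kk}$. These splittings are both regular and H-compatible. For the last assertion, take one unknown per processor, so that every rotation is compatible. ∎

## 5. Convergence Analysis of Method II

**Theorem 5.1.** *Let $A$, the outer splittings, the weights and the schedule satisfy the hypotheses of Theorem 4.2. Suppose that*

$$\langle M_i\rangle=|D_i|-|L_i|-|U_i|,\qquad0\le r\le\omega,\quad0<\omega\le1.$$

*Then the conclusions of Theorem 4.1 hold for Method II.*

*Proof.* The hypothesis gives $|L_i+U_i|=|L_i|+|U_i|$, so corresponding entries of $L_i$ and $U_i$ never have opposite signs. Hence

$$\omega\langle F_i\rangle=|D_i|-r|L_i|,\qquad\omega|G_i|=(1-\omega)|D_i|+(\omega-r)|L_i|+\omega|U_i|.$$

Subtracting shows that the inner splittings are H-compatible, and Theorem 4.2 applies. ∎

## 6. Examples

**The Neumann problem.** Let $A$ be the Laplacian of a rectangular grid graph, the singular counterpart of the test matrix in [1]. Obtain $M_i$ from $A+\beta I$, $\beta>0$, by deleting any off-diagonal entries, and use inner Jacobi or Gauss–Seidel sweeps. By Lemma 1(i) and Theorem 4.1, (4.2) holds for all weights, all inner counts and all schedules satisfying (a)–(d). The same is true for every irreducible singular M-matrix with a symmetric nonzero pattern. With one processor per block, Lemma 1(ii) also covers irreducible block tridiagonal singular M-matrices with irreducible diagonal blocks.

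**A directed cycle.** Let $A=I-P$, where $P$ is a cyclic permutation matrix of order three, with one unknown per processor. The cube roots of unity form a compatible rotation. For $M_i=F_i=2I$ and schedules satisfying (a)–(d), the method converges if the epochs have length $o(\log\nu)$. It can diverge, without any delays, if they have length $O(\log\nu)$.

**Nonsingular matrices without a contraction.** Let $A=I+\mathbf 1\mathbf 1^T$ have order three, and take $M_i=F_i=3I$. Then $A$ is nonsingular but not monotone, $\langle A\rangle$ is singular, and $\rho(|T_{i,m}|)=1$. No weighted maximum norm is strictly contracted, yet Theorem 4.2 gives (4.2) under (a)–(d). In contrast, $\begin{pmatrix}1&-1\\1&1\end{pmatrix}$ has the rotation $z=(1,\mathrm i)$, and Theorem 4.3 gives divergence with one unknown per processor and $M_i=F_i=2I$.

**Neither part of (S) can be deleted.** Take $A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, $b=0$ and $x^0=(0,1)^T$, with one unknown per processor. Condition (R) holds.

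With $M_i=F_i=I$, the diagonal of $N_i$ vanishes, and the synchronous iteration exchanges the two components forever.

With $M_i=F_i=2I$, take $J(0)=\{1\}$, and take $J(p)=\{1,2\}$ and $s_i(p)=p-1$ for $p\ge1$. Only (d) fails. From $p=2$ on, the iterates alternate between $\frac12\mathbf 1$ and $\frac34\mathbf 1$.
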